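\documentclass[reqno]{amsart}
\usepackage{amssymb}
\def\ve{\varepsilon}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\Q{\mathbb Q}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\FF{\mathcal F}
\def\Av{\mathcal A}
\def\ii{\mathrm i}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[The price of periodicity]{The price of periodicity in infinite-horizon problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the loss caused by restricting a discounted variational problem to periodic trajectories of period at most $r^{-\theta}$, where $0<\theta<1$ and the discount rate $r$ tends to $0$. The Lagrangian is coercive, has power growth and need not be convex. It is driven by almost periodic cycles and by a purely nondeterministic noise. Under a Roth-type condition on the frequencies, and for $\theta\neq\frac12,\frac23,\frac34,\dots$, the optimal cost tends to that of a planner who follows the best $\lfloor 1/(1-\theta)\rfloor$ independent frequencies and averages out everything else. The condition is also necessary for convergence for all such Lagrangians. At the exceptional exponents, for almost every choice of finitely many frequencies, the cost has a limit law on the logarithmic scale, given by independent random lattices.
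\end{abstract}
\maketitle

\noindent
{MSC 2020:} 49N20, 49J45, 11J13, 37A17.\\
{Key words:} infinite-horizon variational problem, periodicity constraint, vanishing discount, almost periodic Lagrangian, random lattice.

\section{Introduction}

The subject of this paper is the loss incurred by a planner who must repeat the same trajectory in every generation, in an environment which does not repeat itself.

Blot, Bouadi and Nazaret \cite{BBN} proposed to secure equity between generations in the problem
\begin{equation}\label{model}
\text{Minimize }\ r\int_0^{\infty}e^{-rt}L(t,p(t),p'(t))\,dt\quad\text{when }p(0)=\eta
\end{equation}
by admitting only $T$-periodic trajectories, where $T$ is the lifespan of a generation. They reduced the constrained problem to $[0,T]$ by means of the operator
\begin{equation}\label{av}
\Av_{r,T}f(s)=(1-e^{-rT})\sum_{k\ge0}e^{-rkT}f(s+kT),
\end{equation}
and studied existence and necessary conditions for fixed $r$ and $T$. To judge such a rule one must also know what it costs. Let $V(r,T)$ be the value of \eqref{model} over $T$-periodic trajectories, let $V(r,\infty)$ be its unconstrained value, and set
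\begin{equation}\label{W}
W(r,N)=\inf_{0<T\le N}V(r,T).
\end{equation}
We call $W(r,N)-V(r,\infty)$ the \emph{price of periodicity}. We determine it when $r\to0$ and $N=r^{-\theta}$ with $0<\theta<1$. Generations are then long, and the horizon $1/r$ still contains a large number $K=1/(rN)$ of them.
\medskip

Our Lagrangians have the form $L(t,x,v)=\ell(\tau_tz,x,v)$, where $\ell$ is coercive with power growth and $(\tau_t)$ is a stationary flow whose remote past is almost periodic (assumptions (A1) and (A2) below). This allows any Bohr almost periodic dependence on time, coupled for instance with an ergodic finite Markov chain. No convexity or differentiability is assumed.

Average out the noise, discard all frequencies except the integer combinations of $m$ chosen ones, and take the minimal long-run mean cost of the resulting Lagrangian. Let $c_m$ be the infimum of this number over all choices. Under a Diophantine condition (D), which holds for algebraic frequencies and for almost all frequencies, we prove that almost surely
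\begin{equation}\label{stair}
\lim_{r\to0}W(r,r^{-\theta})=c_m\qquad\text{for }\ 1-\frac1m<\theta<1-\frac1{m+1},\quad m=1,2,\dots
\end{equation}
The price is therefore a staircase in $\theta$. The heights of its steps depend on the model, but their positions do not. No other behaviour is possible for all Lagrangians at once: if (D) fails, there is a quadratic Lagrangian for which the limit does not exist on a whole interval of exponents.

We also describe the steps themselves. For almost every choice of $d$ basic frequencies, $2\le m\le d$, and $\theta=1-1/m$, the value has lower limit $c_m$ and upper limit $c_{m-1}$. As a function of $\log(1/r)$ it has a limit law, which is the law of an infimum of independent variables, one for each rational $m$-plane of frequencies.

The origin of the exponents is the following. A frequency $\lambda$ survives in \eqref{av} when $T\lambda$ is within $O(1/K)$ of an integer. To achieve this for $m$ independent frequencies one needs $T\approx K^{m-1}$, and $N=K^{m-1}$ means $\theta=1-1/m$. Two further points need work. The period is chosen from a continuum with full knowledge of the noise, so the noise must be eliminated for all periods simultaneously. Moreover, when $m<d$, infinitely many groups of frequencies compete at the step, although they all depend on the same $d$ numbers.
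\medskip

Periodic optimization is the subject of \cite{Co}. For autonomous systems, periodic and unconstrained optima are compared in \cite{CK,AB}. Jiang, Li and Zhang \cite{JLZ} estimate, on one period cell, the error in approximating a quasi-periodic function by a periodic one. The closest arithmetic result is due to Marklof \cite{Ma}, who shows that the smallest denominator of a rational point in a small randomly placed set has a limit law given by one random lattice. Our critical scale for a single group of frequencies is the scale of that problem. We also use the truncation method of Acerbi and Fusco \cite{AF} and an invariance argument of Chaika and Eskin \cite{CE}, adapted to homogeneous spaces in \cite{Kh} among others. The elimination of the noise is in the spirit of Furstenberg's disjointness of independent and zero-entropy processes \cite{Fu}. We know of no earlier determination of the price of periodicity for non periodic Lagrangians.
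\medskip

Section 2 gives the assumptions and defines the constants $c_m$. Section 3 gives an asymptotic formula for $V(r,T)$ which is uniform in the period (Theorem \ref{th:unif}). Section 4 proves \eqref{stair} and its converse (Theorem \ref{th:stair}), and treats a lifespan prescribed up to a tolerance (Theorem \ref{th:tol}). Section 5 contains the limit law (Theorem \ref{th:crit}).

\section{Notation and Preliminaries}

Let $M$ be a countable subgroup of $\R$, the module of frequencies. Let $\Omega$ be the compact dual of the discrete group $M$, with Haar probability $d\zeta$ and characters $e_\lambda$, $\lambda\in M$. Define $\iota:\R\to\Omega$ by $e_\lambda(\iota t)=e^{2\pi\ii\lambda t}$. The flow $\zeta\mapsto\zeta+\iota t$ is uniquely ergodic. The \emph{rank} of a subgroup of $M$ is the dimension of its span over $\Q$. We write $\langle s\rangle\in[-\frac12,\frac12)$ for the representative of $s$ modulo $1$, coordinatewise for vectors. The following assumptions are in force throughout.

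\begin{itemize}
\item[(A1)] $(\tau_t)_{t\in\R}$ is a measurable, measure preserving, ergodic flow on a standard probability space $(Z,\FF,\PP)$, and $\xi:Z\to\Omega$ is measurable with $\xi(\tau_tz)=\xi(z)+\iota t$. There is an increasing family of $\sigma$-algebras $\FF_t=\tau_t^{-1}\FF_0$ such that, modulo null sets, $\bigvee_t\FF_t=\FF$ and $\bigcap_t\FF_t=\sigma(\xi)$.
\item[(A2)] $\ell:Z\times\R^n\times\R^n\to\R$ is measurable in $z$ and continuous in $(x,v)$. For some $\alpha>1$ and $0<b_0\le b_1$,
\[
b_0(1+|x|^\alpha+|v|^\alpha)\le\ell(z,x,v)\le b_1(1+|x|^\alpha+|v|^\alpha).
\]
\end{itemize}

The almost periodic case is $Z=\Omega$ and $\FF_t=\FF$. The product of $\Omega$ with any Kolmogorov flow also satisfies (A1). In \eqref{model} we take $L(t,x,v)=\ell(\tau_tz,x,v)$ and $p\in W^{1,\alpha}_{\rm loc}(\R_+;\R^n)$, so that $V$ and $W$ depend on $z$. After a translation, which only changes $b_0$ and $b_1$, we assume $\eta=0$. Every $T\le N$ has a multiple in $[N/2,N]$, and hence
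\begin{equation}\label{half}
W(r,N)=\inf_{N/2\le T\le N}V(r,T).
\end{equation}

We call an integrand \emph{admissible} if it satisfies (A2), with its first variable in $Z$, in $\Omega$ or in an interval. Let $\|\cdot\|_R$ be the supremum norm on $\{|x|\le R,\ |v|\le R\}$. For $G$ admissible on $[0,T]$, set
\[
I_T(G)=\inf\Big\{\frac1T\int_0^TG(s,p,p')\,ds:\ p\in W^{1,\alpha}_0(0,T;\R^n)\Big\}\in[0,b_1].
\]

\begin{lemma}\label{lem:stab}
There is $C_0=C_0(b_0,b_1,\alpha)$ such that, for all $T>0$, $R>1$ and admissible $G,\tilde G$,
\[
|I_T(G)-I_T(\tilde G)|\le\frac{C_0}{\log R}+\frac1T\int_0^T\|G(s,\cdot)-\tilde G(s,\cdot)\|_R\,ds.
\]
\end{lemma}

\begin{proof}
Let $p\in W_0^{1,\alpha}$ satisfy $\int_0^TG(s,p,p')\,ds\le2b_1T$. Extend $p$ by $0$ and let $h$ be the uncentered maximal function of $|p|+|p'|$. The Hardy--Littlewood inequality gives $\int h^\alpha\le CT$. The open sets $O_u=\{h>u\}\cap(0,T)$ thus satisfy $\int_1^Ru^{\alpha-1}|O_u|\,du\le CT$. So there is $u\in[1,R]$ with $u^\alpha|O_u|\le CT/\log R$.

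Let $\tilde p$ be obtained from $p$ by affine interpolation on each component of $O_u$. Outside $O_u$ we have $|p|\le u$, and $|p'|\le u$ a.e. If $O_u=(0,T)$ then $\tilde p=0$. Otherwise each component has an endpoint where $h\le u$, so the slope on it is at most $u$. In both cases $\tilde p\in W^{1,\alpha}_0$ and $|\tilde p|,|\tilde p'|\le u\le R$. Since $G\ge0$,
\[
\int_0^T\tilde G(s,\tilde p,\tilde p')\,ds\le\int_0^TG(s,p,p')\,ds+3b_1u^\alpha|O_u|+\int_0^T\|G-\tilde G\|_R\,ds .
\]
Take the infimum over $p$, and then exchange $G$ and $\tilde G$.
\end{proof}

For a function $g$ on $Z$ we write $g^z(t)=g(\tau_tz)$, and likewise $g^\zeta(t)=g(\zeta+\iota t)$ on $\Omega$. If $g$ is admissible, $TI_T(g^z)$ is measurable in $z$ by separability of $W_0^{1,\alpha}$, and it is subadditive by concatenation. By Kingman's theorem \cite{Kr} there is a constant
\[
c(g)=\lim_{T\to\infty}I_T(g^z)\qquad\text{(almost surely and in mean).}
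\]
Lemma \ref{lem:stab} gives
\begin{equation}\label{cstab}
|c(g)-c(\tilde g)|\le C_0/\log R+\E\|g-\tilde g\|_R .
\end{equation}
We use Birkhoff's theorem in its Abel form: for $f\in L^1(Z)$, almost surely $r\int_0^\infty e^{-rt}f^z(t)\,dt\to\E f$ as $r\to0$.

\begin{proposition}\label{pro:free}
Almost surely, $\lim_{r\to0}V(r,\infty)=c(\ell)$.
\end{proposition}

\begin{proof}
Fix an integer $S\ge2$ and let $\varphi(t)=I_S(\ell^{\tau_tz})$. Stay at $0$ up to a time $u\in[0,S)$, and then concatenate almost optimal loops of duration $S$. Averaging the resulting bound over $u$ gives
\[
V(r,\infty)\le b_1rS+r\int_0^\infty e^{-rt}\varphi(t)\,dt.
\]
Conversely, take any $p$ and put $l(s)=L(s,p(s),p'(s))$. Multiply $p$ by the piecewise affine cutoff which vanishes at $t$ and $t+S$ and equals $1$ on $[t+1,t+S-1]$. By (A2),
\[
S\varphi(t)\le\int_t^{t+S}l+C\int_t^{t+1}l+C\int_{t+S-1}^{t+S}l .
\]
Integration against $re^{-rt}dt$ yields $r\int_0^\infty e^{-rt}\varphi\,dt\le e^{rS}(1+2C/S)V(r,\infty)$. Let $r\to0$ and then $S\to\infty$.
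\end{proof}

Let $\bar\ell(\zeta,\cdot)=\E[\ell\mid\xi=\zeta]$, defined through a regular conditional probability. It is admissible on $\Omega$. For a probability $\nu$ on $\Omega$ we set
\[
\hat\nu(\lambda)=\int e_\lambda\,d\nu,\qquad (g*\nu)(\zeta,\cdot)=\int g(\zeta+\zeta',\cdot)\,d\nu(\zeta'),\qquad c[\nu]=c(\bar\ell*\nu).
\]
Let $g_j$ be the convolutions of $\bar\ell$ with a sequence of Bochner--Fej\'er kernels, that is, nonnegative trigonometric polynomials forming an approximate identity. The $g_j$ are admissible, and $\delta_{j,R}:=\int\|\bar\ell-g_j\|_R\,d\zeta\to0$ as $j\to\infty$ for each $R$. Moreover
\begin{equation}\label{fejer}
g_j*\nu=\sum_\lambda\hat\nu(\lambda)e_\lambda(\zeta)g_{j,\lambda}(x,v),
\qquad |c[\nu]-c(g_j*\nu)|\le\frac{C_0}{\log R}+\delta_{j,R},
\end{equation}
where the sum is finite and the $g_{j,\lambda}$ are continuous and independent of $\nu$.

\begin{lemma}\label{lem:c}
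The map $\nu\mapsto c[\nu]$ is weakly continuous, and $c[\nu*\nu']\ge c[\nu]$.
\end{lemma}

\begin{proof}
By \eqref{cstab} and \eqref{fejer}, the maps $\nu\mapsto c(g_j*\nu)$ are continuous and converge uniformly to $c[\nu]$. With $g=\bar\ell*\nu$ we have $I_T((g*\nu')^\zeta)\ge\int I_T(g^{\zeta+\zeta'})\,d\nu'(\zeta')$. Integrate in $\zeta$ and let $T\to\infty$.
\end{proof}

Given a subgroup $\Lambda\subset M$ and a homomorphism $\beta:\Lambda\to\R$, let $\nu_{\Lambda,\beta}$ be the probability with
\[
\hat\nu_{\Lambda,\beta}(\lambda)=\frac1{1-2\pi\ii\beta(\lambda)}\quad(\lambda\in\Lambda),\qquad\hat\nu_{\Lambda,\beta}(\lambda)=0\quad(\lambda\notin\Lambda).
\]
It exists by Bochner's theorem, because the first expression is the mixture of characters $\int_0^\infty e^{-s}e^{2\pi\ii s\beta(\lambda)}ds$. We write $c[\Lambda,\beta]=c[\nu_{\Lambda,\beta}]$. The Lagrangian $\bar\ell*\nu_{\Lambda,0}$ is obtained from $\bar\ell$ by deleting the frequencies outside $\Lambda$. For $m\ge0$ define
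\[
c_m=\inf\{c[\Lambda,0]:\ \Lambda\subset M\text{ is generated by at most $m$ elements}\}.
\]
Every subgroup is an increasing union of finitely generated ones. Also $\nu_{\Lambda,\beta}=\nu_{\Lambda,0}*\nu_{\Lambda,\beta}$, and $\nu_{\Lambda',\beta}=\nu_{\Lambda,\beta}*\nu_{\Lambda',0}$ when $\Lambda'\subset\Lambda$. So Lemma \ref{lem:c} gives
\begin{equation}\label{mono}
c[\Lambda,\beta]\ge c_m\ \text{ if }\operatorname{rank}\Lambda\le m,\qquad
c[\Lambda,\beta]\le c[\Lambda',\beta|_{\Lambda'}]\ \text{ if }\Lambda'\subset\Lambda .
\end{equation}
It also shows that $c_m$ decreases to $c(\bar\ell)$, with equality when $m\ge\operatorname{rank}M$. All the steps can be strict, as the next example shows.

\begin{example}\label{ex}
Let $\lambda_1,\lambda_2,\dots\in M$ be a finite or infinite $\Q$-independent family. Choose $\gamma_1\ge\gamma_2\ge\dots>0$ so that the numbers $f_j=(2\gamma_j(1+4\pi^2\lambda_j^2))^{1/2}$ are summable. With $n=1$, $\alpha=2$ and $A$ large, take
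\[
\ell(z,x,v)=A+v^2+x^2-2F(\xi(z))x,\qquad F=\sum_jf_j\operatorname{Re}e_{\lambda_j}.
\]
Let $u$ be the almost periodic solution of $-u''+u=(F*\nu)^\zeta$. For $p\in W_0^{1,2}$, the action of $\bar\ell*\nu$ on $[0,T]$ equals
\[
AT-\int_0^T(u'^2+u^2)+\int_0^T\big((p'-u')^2+(p-u)^2\big).
\]
The minimum of the last integral stays bounded as $T\to\infty$. By Parseval's formula,
\[
c[\nu]=A-\sum_j\gamma_j|\hat\nu(\lambda_j)|^2,\qquad\text{and so}\qquad c_m=A-\sum_{j\le m}\gamma_j.
\]
\end{example}

\section{The averaging operator over many long generations}

We write $\lim^*$ and $\limsup^*$ for limits as $T\to\infty$ and $rT\to0$, with no other relation between $r$ and $T$. We put $\rho=e^{-rT}$.

\subsection{Elimination of the noise}

\begin{proposition}\label{pro:noise}
Let $E$ be a separable Banach space, let $f\in L^1(Z;E)$, and set
\[
\mathcal N(f)={\limsup}^*\ \frac1T\int_0^T\|\Av_{r,T}f^z(s)\|\,ds.
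\]
Then $\mathcal N(f)\le\E\|f\|$ almost surely. If $\E[f\mid\xi]=0$, then $\mathcal N(f)=0$ almost surely.
\end{proposition}

\begin{proof}
The first assertion follows from the inequality
\[
\frac1T\int_0^T\|\Av_{r,T}f^z\|\,ds\le e^{rT}r\int_0^\infty e^{-rt}\|f^z(t)\|\,dt.
\]

{\bf Reduction.} Since $\mathcal N$ is subadditive, it suffices to prove the second assertion for a family of functions whose span is dense in $\{f:\E[f\mid\xi]=0\}$. Approximation by simple functions reduces us to the scalar functions $1_U-\PP(U\mid\xi)$. By (A1), these are $L^1$-limits of $D=\PP(U\mid\FF_J)-\PP(U\mid\FF_{-J})$ as $J\to\infty$. In turn $D$ is the $L^1$-limit, as $h\to0$, of
\[
f=\frac1h\int_0^hD\circ\tau_u\,du,\qquad0<h\le1 .
\]
We fix such an $f$. Then $|f|\le1$, and $f^z$ is $B$-Lipschitz with $B=2/h$. Moreover $f$ is $\FF_{J+1}$-measurable and $\E[f\mid\FF_{-J}]=0$. Hence the variables $f\circ\tau_{t_l}$ are martingale differences whenever $t_{l+1}-t_l\ge2J+1$.

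{\bf One period.} Put $\Phi(r,T)=\frac1T\int_0^T|\Av_{r,T}f^z|\,ds$. Let $0<\ve<1$, $T\ge1$, $P=\lceil BT/\ve\rceil$ and $\Delta=T/P$, so that $\ve/(2B)\le\Delta\le\ve/B$. Comparison with a Riemann sum gives
\[
\Phi(r,T)\le\ve+\max_{\varsigma\in\{\pm1\}^P}\frac1P\sum_{i=0}^{P-1}\varsigma_i\,\Av_{r,T}f^z(i\Delta).
\]
For fixed signs the last average is $\sum_{l\ge0}w_lf^z(l\Delta)$, where $|w_{i+kP}|=(1-\rho)\rho^k/P$. Thus $\sum w_l^2\le(1-\rho)/P\le r$. Split the indices $l$ into residue classes modulo $Q=\lceil2B(2J+1)/\ve\rceil$, and apply the Azuma--Hoeffding inequality to each class. We obtain
\[
\PP\big(\Phi(r,T)>2\ve\big)\le2^PQ\exp\Big(-\frac{\ve^2}{2Q^2r}\Big).
\]
Since $P\le2BT/\ve$, there are $\delta\in(0,\frac12)$ and $\gamma>0$ such that this is at most $Qe^{-\gamma/r}$ whenever $1\le T\le2\delta/r$.

{\bf All periods.} The rectangles $2^{-j-1}\le r\le2^{-j}$, $1\le T\le\delta2^{j+1}$ cover the region $T\ge1$, $rT\le\delta$. The formula
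\[
\Phi=\int_0^1\Big|\sum_k(1-\rho)\rho^kf^z((u+k)T)\Big|\,du
\]
shows that $\Phi$ has local Lipschitz constant $O(1/(1-\rho))$ in $(\rho,T)$. So it is $O(2^j)$-Lipschitz in $(r,T)$ on the $j$-th rectangle. This rectangle has a net of mesh $4^{-j}$ with $O(16^j)$ points, and $\sum_j16^je^{-\gamma2^j}<\infty$. By the Borel--Cantelli lemma, $\mathcal N(f)\le2\ve$ almost surely. Finally let $\ve\to0$.
\end{proof}

\subsection{The value for a given period}

Let $\nu_{r,T}=(1-\rho)\sum_{k\ge0}\rho^k\delta_{\iota(kT)}$. This is the discounted distribution of the phases at which the generations begin.

\begin{theorem}\label{th:unif}
Under {\rm(A1)} and {\rm(A2)}, almost surely $\ \lim^*\big(V(r,T)-c[\nu_{r,T}]\big)=0$.
\end{theorem}

\begin{proof}
As in \cite{BBN}, splitting the integral into periods shows that the cost of a $T$-periodic trajectory is
\[
\frac1T\int_0^T\frac{rTe^{-rs}}{1-\rho}\,(\Av_{r,T}\ell^z)(s,p(s),p'(s))\,ds .
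\]
The weight lies between $e^{-rT}$ and $e^{rT}$. Hence $V(r,T)=I_T(\Av_{r,T}\ell^z)+O(rT)$.

Fix integers $j$ and $R\ge2$, and let $\zeta=\xi(z)$. We have $\Av_{r,T}g_j^\zeta=(g_j*\nu_{r,T})^\zeta$. Apply Proposition \ref{pro:noise}, with the norm $\|\cdot\|_R$, to $\ell-\bar\ell\circ\xi$ and to $(\bar\ell-g_j)\circ\xi$. With Lemma \ref{lem:stab} this gives, almost surely,
\[
{\limsup}^*\,\big|V(r,T)-I_T\big((g_j*\nu_{r,T})^\zeta\big)\big|\le C_0/\log R+\delta_{j,R}.
\]
By Lemma \ref{lem:stab} and \eqref{fejer}, the functions $(\zeta,\nu)\mapsto I_T((g_j*\nu)^\zeta)$, $T>0$, are equicontinuous on a compact space. For each $\nu$ and almost every $\zeta$ they converge to the continuous function $c(g_j*\nu)$. So they converge uniformly. Using \eqref{fejer} again,
\[
{\limsup}^*\,|V(r,T)-c[\nu_{r,T}]|\le2C_0/\log R+2\delta_{j,R}.
\]
Let $j\to\infty$ and then $R\to\infty$.
\end{proof}

\begin{remark}
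If $Z=\Omega$ and $\ell$ is continuous, there is no noise term and unique ergodicity replaces Birkhoff's theorem. Proposition \ref{pro:free} and Theorem \ref{th:unif} then hold for every $z$, and so do the results below.
\end{remark}

From now on we fix a point $z$ for which Theorem \ref{th:unif} holds. No further null set of $Z$ will be removed. We call $\langle T\lambda\rangle/(rT)$ the \emph{detuning} of the frequency $\lambda$.

\begin{lemma}\label{lem:lim}
Let $T_i\to\infty$ and $r_iT_i\to0$.
\begin{itemize}
\item[(i)] Along a subsequence, the detunings converge on a subgroup $\Lambda\subset M$ to a homomorphism $\beta$, they tend to infinity in modulus outside $\Lambda$, and $V(r_i,T_i)\to c[\Lambda,\beta]$.
\item[(ii)] If the detunings converge on a subgroup $\Lambda'$ to a homomorphism $\beta'$, then $\limsup V(r_i,T_i)\le c[\Lambda',\beta']$.
\end{itemize}
\end{lemma}

\begin{proof}
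By diagonal extraction, each detuning converges in $[-\infty,\infty]$. The map $s\mapsto\langle s\rangle$ is odd and additive on numbers close to $\Z$. So the frequencies with a finite limit form a subgroup $\Lambda$, and the limit $\beta$ is additive on it. Since $(1-e^{-s})^{-1}=s^{-1}+O(1)$ for complex $s$ with $0<|s|\le4$,
\[
\hat\nu_{r,T}(\lambda)=\frac{1-e^{-rT}}{1-e^{-rT+2\pi\ii\langle T\lambda\rangle}}
=\frac1{1-2\pi\ii\langle T\lambda\rangle/(rT)}+O(rT).
\]
Hence $\nu_{r_i,T_i}\to\nu_{\Lambda,\beta}$, and (i) follows from Theorem \ref{th:unif} and Lemma \ref{lem:c}. Assertion (ii) follows from (i) and \eqref{mono}.
\end{proof}

\section{The limit value of Problem \eqref{W}}

We consider the following property of the module $M$.

\medskip
(D) For all $m\ge2$ and all $\lambda\in M^m$ with $\Q$-independent coordinates,
\begin{equation}\label{lin}
\inf_{k\in\Z^m\setminus\{0\}}|k|^{m-1+\ve}\,|k\cdot\lambda|>0\qquad\text{for every }\ve>0 .
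\end{equation}

By the Borel--Cantelli lemma, (D) holds for $M=\Z\omega_1+\dots+\Z\omega_d$ and almost every $\omega\in\R^d$. By Schmidt's theorem \cite{Sc}, it holds whenever $M$ consists of algebraic numbers. Khintchine's transference principle \cite[Ch.~V]{Ca} says that \eqref{lin} holds if and only if $\inf_{q\ge1}q^{1/(m-1)+\ve}|\langle qy\rangle|>0$ for every $\ve>0$, where $y=(\lambda_2,\dots,\lambda_m)/\lambda_1$ and $q$ is an integer. Comparing $T|\lambda_1|$ with the nearest integer $q$, we see that this is equivalent to
\begin{equation}\label{sim}
\inf_{T\ge T_0}T^{\frac1{m-1}+\ve}\,|\langle T\lambda\rangle|>0\qquad\text{for all }\ve,T_0>0 .
\end{equation}

\begin{theorem}\label{th:stair}
Assume {\rm(A1)}.
\begin{itemize}
\item[(i)] If {\rm(D)} holds and $\ell$ satisfies {\rm(A2)}, then almost surely, for all $m\ge1$ and all $\theta$ with $1-\frac1m<\theta<1-\frac1{m+1}$,
\[
\lim_{r\to0}W(r,r^{-\theta})=c_m .
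\]
The price of periodicity thus tends to $c_m-c(\ell)$.
\item[(ii)] If {\rm(D)} fails, there are a Lagrangian as in Example \ref{ex} and a nonempty open interval of exponents $\theta\in(0,1)$ for which, almost surely,
\[
\limsup_{r\to0}W(r,r^{-\theta})\ge1+\liminf_{r\to0}W(r,r^{-\theta}).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $N=r^{-\theta}$ and $\gamma=\frac1\theta-1$, so that $rN=N^{-\gamma}$. The condition in (i) reads $\frac1m<\gamma<\frac1{m-1}$, with $\frac10=\infty$.

{\bf Lower bound in (i).} Let $r_i\to0$. By \eqref{half}, choose $T_i\in[N_i/2,N_i]$ with $V(r_i,T_i)-W(r_i,N_i)\to0$, and extract $(\Lambda,\beta)$ by Lemma \ref{lem:lim}. Suppose that $\Lambda$ contains $m+1$ independent frequencies. Their vector $\lambda$ then satisfies $|\langle T_i\lambda\rangle|=O(T_i^{-\gamma})$. Since $\gamma>1/m$, this contradicts \eqref{sim} in dimension $m+1$. So $\operatorname{rank}\Lambda\le m$, and $c[\Lambda,\beta]\ge c_m$.

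{\bf Upper bound in (i).} Let $\Lambda$ have a basis $\lambda=(\lambda_1,\dots,\lambda_j)$ with $j\le m$. By Lemma \ref{lem:lim}(ii), it suffices to find periods in $[N/2,N]$ for which the detunings of $\lambda$ tend to $0$. For $j=0$ there is nothing to do, and for $j=1$ we take a multiple of $1/|\lambda_1|$.

For $j\ge2$, Dirichlet's theorem gives a positive multiple $T'\le N$ of $1/|\lambda_1|$ with $|\langle T'\lambda\rangle|=O(N^{-1/(j-1)})$. By \eqref{sim}, $T'\ge N^{1-o(1)}$. A multiple $T\in[N/2,N]$ of $T'$ therefore satisfies
\[
\frac{|\langle T\lambda\rangle|}{rT}\le\frac{|\langle T'\lambda\rangle|}{rT'}\le N^{\gamma-\frac1{j-1}+o(1)}\longrightarrow0 .
\]
The statement on the price follows from Proposition \ref{pro:free}.

{\bf Proof of (ii).} Let $\lambda\in M^m$ violate \eqref{lin}, and hence \eqref{sim}. For some $\ve>0$ there are $T_i\to\infty$ and $k_i\in\Z^m$ with $|k_i|\to\infty$ such that
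\[
|\langle T_i\lambda\rangle|\le T_i^{-\frac1{m-1}-\ve},\qquad0<\delta_i:=|k_i\cdot\lambda|\le|k_i|^{-(m-1+\ve)} .
\]
Take Example \ref{ex} with these $m$ frequencies and all weights equal to $1$. Let $\theta$ be such that $\frac1{m-1+\ve}<\gamma<\frac1{m-1}+\ve$.

Along $N_i=T_i$, the detunings of $\lambda$ for the period $T_i$ tend to $0$. So $\liminf W\le A-m$.

Now take $N_i=1/(4\delta_i)$. Every $T\le N_i$ satisfies $T\delta_i=|\langle Tk_i\cdot\lambda\rangle|\le|k_i|\,|\langle T\lambda\rangle|$. Therefore
\[
\frac{|\langle T\lambda\rangle|}{r_iT}\ge\frac{\delta_i}{r_i|k_i|}\ge C^{-1}N_i^{\gamma-\frac1{m-1+\ve}}\longrightarrow\infty .
\]
Any group given by Lemma \ref{lem:lim}(i) for periods in $[N_i/2,N_i]$ thus misses some $\lambda_j$. By Example \ref{ex}, $\limsup W\ge A-m+1$.
\end{proof}

In \cite{BBN} the lifespan is given. We next allow the planner only to adjust a given lifespan $N$ by a limited amount. We say that $\varphi(N)\to c$ \emph{in density} if, for every $\ve>0$, the set of $N\in[X,2X]$ with $|\varphi(N)-c|>\ve$ has outer measure $o(X)$ as $X\to\infty$.

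We use the following filling theorem \cite{BGW}; see also \cite{DF}. Let $\lambda\in\R^j$ and $\sigma'>j-1$, and suppose that $\inf_{k\ne0}|k|^{\sigma'}|k\cdot\lambda|>0$. Then, for small $\delta$, every segment of duration $C\delta^{-\sigma'}$ of the flow $t\mapsto t\lambda$ is $\delta$-dense in $\R^j/\Z^j$.

\begin{theorem}\label{th:tol}
Assume {\rm(A1)}, {\rm(A2)} and {\rm(D)}. Let $0<\theta<1$, $r=N^{-1/\theta}$ and $K=1/(rN)$. Let $m\ge1$ and $m-1<\sigma<m$, with $\sigma\le\theta/(1-\theta)$. Then almost surely, in density as $N\to\infty$,
\[
V(r,N)\longrightarrow c_0,\qquad\inf_{N\le T\le N+K^\sigma}V(r,T)\longrightarrow c_m .
\]
\end{theorem}

\begin{proof}
We have $K^\sigma\le N$, so $1/K\le rT\le2/K$ on the window. Let $\lambda$ be a basis of a subgroup with $j\le m$ generators. If $j\ge2$, apply the filling theorem with $j-1<\sigma'<\sigma$. The window then contains a period with $|\langle T\lambda\rangle|=O(K^{-\sigma/\sigma'})=o(1/K)$. If $j=1$, it contains a multiple of $1/|\lambda_1|$ for large $N$. By Lemma \ref{lem:lim}(ii), the upper limit of the infimum is at most $c_m$.

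Fix $\ve>0$. We claim that there are a finite set $E\subset M$ and a number $B$ with the following property. If $N\ge B$, $T\in[N,2N]$ and $V(r,T)<c_m-\ve$, then $|\langle T\lambda\rangle|\le B/K$ for some independent $\lambda\in E^{m+1}$. Otherwise, letting $E$ exhaust $M$ and $B\to\infty$, Lemma \ref{lem:lim}(i) would give $c[\Lambda,\beta]\le c_m-\ve$ with $\operatorname{rank}\Lambda\le m$, against \eqref{mono}.

Fix such a $\lambda$ and let $K_X$ be the value of $K$ at $N=X$. The set of $T\in[0,4X]$ with $|\langle T\lambda\rangle|\le B/K_X$ contains $0$. By \eqref{sim} in dimension $m+1$, any two of its points are at distance at most $1$ or at least $K_X^{m-o(1)}$. Its part in $[X,4X]$ is therefore covered by at most $4XK_X^{-m+o(1)}$ intervals of length $2$. The $N\in[X,2X]$ whose window meets it form a set of measure $O(XK_X^{\sigma-m+o(1)})=o(X)$. This proves the second limit.

In the same way, for suitable $E$ and $B$ and for $N\ge B$, the inequality $|V(r,N)-c_0|>\ve$ forces $|\langle N\lambda\rangle|\le B/K$ for some nonzero $\lambda\in E$. Such $N$ have density zero.
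\end{proof}

{\bf Remarks.}
\begin{itemize}
\item Without noise, and with $M$ of rank $d$ satisfying (D), periodicity is asymptotically free as soon as $\theta>1-1/d$. By Example \ref{ex}, this exponent cannot be lowered. With the frequencies $\sqrt2,\sqrt3,\sqrt5,\sqrt7,\dots$ the same example has infinitely many steps.
\item Under (D), the limiting price is the sum of $c_m-c(\bar\ell)$, due to the cycles which are given up, and of $c(\bar\ell)-c(\ell)$, due to the noise. The second part does not depend on $\theta$, although the planner knows the whole future.
\end{itemize}

\section{The limit law at the critical exponents}

In this section $\omega\in\R^d$ has $\Q$-independent coordinates, and $M=\Z\omega_1+\dots+\Z\omega_d$ is identified with $\Z^d$. Fix $2\le m\le d$. We write vectors of $\R^m$ as $h=(h_1,h')\in\R\times\R^{m-1}$.

Let $\mathcal P$ be the set of subgroups $P\subset\Z^d$ of rank $m$ such that $\Z^d/P$ is torsion free. Fix a basis of each $P$, independently of $\omega$. Any subgroup $\Lambda$ of rank $m$ has finite index in exactly one $P$. A homomorphism $\Lambda\to\R$ extends uniquely to $P$, and we identify it with the vector of its values on the basis. The homomorphisms which are integral on $\Lambda$ then form a lattice $\Lambda^*$, with $\Z^m\subset\Lambda^*\subset D^{-1}\Z^m$ for $D=[P:\Lambda]$. The homomorphism $k\mapsto k\cdot\omega$ becomes a vector $\lambda=\lambda_P$. We set
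\[
y_P=\lambda'/\lambda_1,\qquad\pi_P(\beta)=(\lambda_1,\ \beta_1y_P-\beta')\quad(\beta\in\R^m).
\]

Let $\Gamma(D)$ be the kernel of reduction modulo $D$ in $SL_m(\Z)$, and let $X_D=SL_m(\R)/\Gamma(D)$. Let $X$ be the inverse limit of the spaces $X_D$, with the probability induced by their Haar probabilities. Since $\Gamma(D)$ preserves $\Lambda^*$ for $D=[P:\Lambda]$, the lattice $x\Lambda^*$ is well defined for $x\in X$. Finally, define elements of $SL_m(\R)$, also viewed as points of $X$, by
\[
a_th=(e^{-(1-1/m)t}h_1,\ e^{t/m}h'),\qquad u(y)h=(h_1,\ h'-h_1y).
\]
They satisfy $a_tu(y)a_{-t}=u(e^ty)$. We use Moore's theorem \cite[Ch.~III]{BM}: every unbounded one-parameter subgroup of $SL_m(\R)$ is mixing on $X_D$.

\begin{proposition}\label{pro:indep}
For almost every $\omega$, the curve $\mathbf x(t)=(a_tu(y_P))_{P\in\mathcal P}$ is equidistributed in $X^{\mathcal P}$. That is, $\frac1S\int_0^S\delta_{\mathbf x(t)}\,dt$ converges weakly to the product probability as $S\to\infty$.
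\end{proposition}

\begin{proof}
It suffices to treat the projection to $X_D^j$ given by distinct $P_1,\dots,P_j$.

{\bf One factor.} By Moore's and Birkhoff's theorems, almost every point of $X_D$ has an equidistributed $a_t$-orbit. Almost every matrix can be written $bu(y)$, where $b$ preserves the first coordinate axis. As $t\to\infty$, $a_tba_{-t}$ converges in $SL_m(\R)$. So the orbit of $bu(y)$ is equidistributed if and only if that of $u(y)$ is. By Fubini's theorem, this happens for almost every $y$. The map $\omega\mapsto y_P$ is a submersion where $\lambda_1\ne0$. Hence, for almost every $\omega$, the empirical measures on $X_D^j$ are tight, and each limit $\mu$ has Haar marginals.

{\bf Invariance.} Here we follow the method of \cite{CE}. Write $y=(y_{P_1},\dots,y_{P_j})$, and let $a_t$ and $u$ act on each factor. Fix $v\in\Q^d$, $\phi\in C_c^\infty(X_D^j)$, and a smooth function $\chi\ge0$ with compact support in the domain of $y$. Set
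\[
\phi_t(\omega)=\phi\big(a_tu(y(\omega))\big),\qquad f_t(\omega)=\phi\big(u(\partial_vy(\omega))\,a_tu(y(\omega))\big)-\phi_t(\omega).
\]
Near the support of $\chi$, the function $f_t$ is bounded and $O(e^t)$-Lipschitz. For large $t$, Taylor's formula gives
\[
f_t(\omega)=\phi_t(\omega+e^{-t}v)-\phi_t(\omega)+O(e^{-t}).
\]
Move this translation onto $\chi f_s$ by a change of variable. We find $\int\chi f_sf_t\,d\omega=O(e^{s-t})$ for $0\le s\le t$, and therefore
\[
\int\chi\,\Big|\frac1S\int_0^Sf_t\,dt\Big|^2d\omega=O(1/S).
\]
The averages of $f_t$ thus tend to $0$ almost everywhere on $\{\chi>0\}$ when $S$ runs through the squares. Since $f_t$ is bounded, the same holds for all $S\to\infty$. Now use countably many $\chi$, $\phi$ and $v$, and then continuity in $v$. For almost every $\omega$, each limit $\mu$ is invariant under $u(\partial_vy(\omega))$ for all $v\in\R^d$.

{\bf Independence.} The kernel of $v\mapsto\partial_vy_P(\omega)$ is the orthogonal complement of $\R P\cap\omega^\perp$, where $\R P$ is the real span of $P$. The spaces $\R P\cap\omega^\perp$ have dimension $m-1$, and they are distinct for distinct $P$. Indeed, if those of $P$ and $\tilde P\neq P$ coincided, they would equal the rational space $\R P\cap\R\tilde P$. Then $\omega^\perp$ would contain a nonzero integer vector, which is excluded.

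We can therefore choose $v$ with $\partial_vy_{P_j}=0$ and $\partial_vy_{P_i}\ne0$ for $i<j$. The flow $U_s=u(s\,\partial_vy)$ preserves $\mu$. It is trivial on the last factor, and it is mixing for the product measure on the first $j-1$ factors. By induction on $j$, that product measure is the projection of $\mu$. Let $F$ be a bounded continuous function of the first $j-1$ factors, and $H$ one of the last factor. The mean ergodic theorem gives
\[
\int FH\,d\mu=\int\Big(\frac1S\int_0^SF\circ U_s\,ds\Big)H\,d\mu\longrightarrow\int F\,d\mu\int H\,d\mu .
\]
So $\mu$ is the product measure.
\end{proof}

Let $\kappa>0$. For $P\in\mathcal P$ and $x\in X$, define
\[
Y_P(x)=\inf\big\{c[\Lambda,\beta]:\ [P:\Lambda]<\infty,\ \beta\in\R^m,\ s\,\pi_P(\beta)\in x\Lambda^*\text{ for some }s\in(0,\kappa]\big\}.
\]
For $\mathbf x=(x_P)\in X^{\mathcal P}$, define
\[
Y(\mathbf x)=\min\Big(c_{m-1},\ \inf_{P\in\mathcal P}Y_P(x_P)\Big).
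\]
Replacing $s$ by an integer multiple, one may require $s\in[\kappa/2,\kappa]$. The lattice point and $\beta_1$ determine $s$ and $\beta$, and by continuity $\beta_1$ may be taken rational. So $Y$ is a Borel function.

The function $W$ is Borel as well. It is monotone in $N$. It is continuous in $r$, because (A2) gives $|\partial_r\log\int_0^\infty e^{-rt}L\,dt|\le(b_1/b_0)(N+1/r)$ for trajectories of period at most $N$.

\begin{theorem}\label{th:crit}
There is a set of $\omega\in\R^d$ of full measure for which the following holds, for every environment and Lagrangian satisfying {\rm(A1)} and {\rm(A2)} with $M=\Z\omega_1+\dots+\Z\omega_d$. Almost surely, for all $2\le m\le d$, all $\kappa>0$ and all continuous $\psi:\R\to\R$,
\[
\lim_{S\to\infty}\frac1S\int_{e^{-S}}^1\psi\big(W(r,\kappa r^{-1+1/m})\big)\,\frac{dr}r=\int_{X^{\mathcal P}}\psi(Y(\mathbf x))\,d\mathbf x .
\]
Moreover
\[
\liminf_{r\to0}W(r,\kappa r^{-1+1/m})=c_m,\qquad\limsup_{r\to0}W(r,\kappa r^{-1+1/m})=c_{m-1}.
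\]
\end{theorem}

\begin{proof}
Take $\omega$ satisfying (D) and Proposition \ref{pro:indep} for every $m$. Put $r=e^{-t}$, $N=\kappa r^{-1+1/m}$ and $w(t)=W(r,N)$. Theorem \ref{th:stair} and monotonicity in $N$ give
\begin{equation}\label{between}
c_m\le\liminf_{t\to\infty}w(t)\le\limsup_{t\to\infty}w(t)\le c_{m-1}.
\end{equation}
For $P\in\mathcal P$, $\lambda=\lambda_P$, $\beta\in\R^m$ and $T>0$, a direct computation gives
\begin{equation}\label{dani}
a_tu(y_P)\,\big(T(\lambda-r\beta)\big)=s\,(\lambda_1-r\beta_1,\ \beta_1y_P-\beta'),\qquad s=\kappa T/N .
\end{equation}
Let $\mathcal X_0$ be the set of $\mathbf x$ such that no lattice $x_P\Lambda^*$ meets the corresponding hyperplane $h_1=\kappa\lambda_1$. This set has full measure. We claim that
\begin{equation}\label{claim}
t_i\to\infty\ \text{ and }\ \mathbf x(t_i)\to\mathbf x\in\mathcal X_0\quad\Longrightarrow\quad w(t_i)\to Y(\mathbf x).
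\end{equation}

{\bf Lower bound in \eqref{claim}.} Along any subsequence, choose almost optimal periods $T_i\in[N_i/2,N_i]$. Extract further so that Lemma \ref{lem:lim}(i) applies and $\kappa T_i/N_i\to s\in[\kappa/2,\kappa]$. Then $w(t_i)\to c[\Lambda,\beta]$. Since $r_iT_i=O(T_i^{-1/(m-1)})$, \eqref{sim} shows that $\operatorname{rank}\Lambda\le m$.

If the rank is less than $m$, then $c[\Lambda,\beta]\ge c_{m-1}\ge Y(\mathbf x)$. Otherwise $\Lambda$ has finite index in some $P$. Let $\beta^i$ be the homomorphism which agrees with the $i$-th detuning on a fixed basis of $\Lambda$. Then $\beta^i\to\beta$ and $T_i(\lambda-r_i\beta^i)\in\Lambda^*$. The lattices $a_{t_i}u(y_P)\Lambda^*$ converge to $x_P\Lambda^*$, so \eqref{dani} gives $s\,\pi_P(\beta)\in x_P\Lambda^*$. Hence again $c[\Lambda,\beta]\ge Y(\mathbf x)$.

{\bf Upper bound in \eqref{claim}.} Let $h=s\,\pi_P(\beta)\in x_P\Lambda^*$ with $0<s\le\kappa$. Since $\mathbf x\in\mathcal X_0$, we have $s<\kappa$. Choose points $h^i\in a_{t_i}u(y_P)\Lambda^*$ tending to $h$, and set
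\[
s_i=\frac{h^i_1}{\lambda_1-r_i\beta_1},\qquad\beta^i=\Big(\beta_1,\ \beta_1y_P-\frac{(h^i)'}{s_i}\Big),\qquad T_i=\frac{s_iN_i}\kappa .
\]
Then $s_i\to s$ and $\beta^i\to\beta$. Also $T_i\to\infty$, and $T_i\le N_i$ for large $i$. By \eqref{dani}, $T_i(\lambda-r_i\beta^i)\in\Lambda^*$. So each $k\in\Lambda$ has detuning $\beta^i(k)$ for large $i$, and Lemma \ref{lem:lim}(ii) gives $\limsup w(t_i)\le c[\Lambda,\beta]$. Together with \eqref{between}, this proves \eqref{claim}.

{\bf The limit law.} Let $t$ be uniformly distributed on $[0,S]$. By Proposition \ref{pro:indep}, the pair $(e^{-t},\mathbf x(t))$ converges in law to $(0,\mathbf x)$, where $\mathbf x$ has the product distribution. Along any sequence $S_i\to\infty$, Skorokhod's representation theorem lets us assume that the convergence is almost sure. Then \eqref{claim} and dominated convergence give the first assertion.

By \eqref{between}, it remains to show for each $\ve>0$ that both events $\{Y<c_m+\ve\}$ and $\{Y\ge c_{m-1}-\ve\}$ have positive probability.

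{\bf The lower limit.} Choose $\Lambda$ with $c[\Lambda,0]<c_m+\ve$. By \eqref{mono} we may take it of rank exactly $m$, and thus of finite index in some $P$. By continuity, $c[\Lambda,\beta]<c_m+\ve$ for $|\beta|<\delta$. The set $\{s\,\pi_P(\beta):0<s<\kappa,\ |\beta|<\delta\}$ has nonempty interior. So $x_P\Lambda^*$ meets it with positive probability.

{\bf The upper limit.} Let $\mathcal K$ be the set of pairs $(\Lambda,\beta)$ of rank $m$ with $c[\Lambda,\beta]\le c_{m-1}-\ve$. We first show that $\mathcal K$ involves finitely many groups $\Lambda$ and bounded vectors $\beta$.

Take a sequence $(\Lambda_i,\beta^i)$ in $\mathcal K$. After extraction, each $k\in\Z^d$ is of one of two kinds: either $k\in\Lambda_i$ for large $i$ and $\beta^i(k)$ converges, or $\hat\nu_{\Lambda_i,\beta^i}(k)\to0$. The elements of the first kind form a group $\Lambda_\infty$, with a limit homomorphism $\beta^\infty$. By Lemma \ref{lem:c}, $c[\Lambda_\infty,\beta^\infty]\le c_{m-1}-\ve$, so $\Lambda_\infty$ has rank at least $m$. It is contained in $\Lambda_i$ for large $i$. Only finitely many groups of rank $m$ contain it, and $\beta^i$ converges on it. Thus every sequence in $\mathcal K$ has a subsequence with $\Lambda_i$ constant and $\beta^i$ bounded, as required.

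Let $B$ bound these vectors. We have $Y\ge c_{m-1}-\ve$ as soon as each of the finitely many lattices $x_P\Lambda^*$ concerned avoids the compact set
\[
\{s\,\pi_P(\beta):\ \kappa/2\le s\le\kappa,\ |\beta|\le B\}.
\]
For a given $P$, this is an open condition in $X_D$, where $D$ is a common multiple of the indices. It is satisfied by $a_{-t}$ for large $t$, since the first coordinates of $a_{-t}\Lambda^*$ lie in $e^{(1-1/m)t}D^{-1}\Z$. So it has positive probability. Finitely many $P$ are involved and the $x_P$ are independent, which completes the proof.
\end{proof}

\begin{remark}
The results on periodic values concern the regime $rT\to0$ and give no rate of convergence. Environments whose remote past is not almost periodic are not covered. Theorem \ref{th:crit}, unlike Theorem \ref{th:stair}, makes no claim about a given algebraic frequency vector.
\end{remark}

\end{document}
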